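# Distribution-Free Learning Beyond Linear Models by Ordinary SGD on Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel analyses show that gradient descent on a wide network learns whatever a certain linear model learns, for essentially any input distribution. Results that go beyond linear models assume a distribution, engineer the network, or inject noise into training. This paper treats ordinary SGD on a fully connected ReLU network, with Gaussian initialization, the logistic loss and one constant step size for all layers. It proves:

1. An explicit formula for the predictions along the trajectory of a deep network with one narrow layer, in a regime that its tangent kernel does not describe.
2. A learning guarantee against all bounded two-layer networks on a latent representation of the data, with a number of samples independent of the dimension.
3. A distribution-free separation. There are classes on subsets of $\{\pm1\}^d$ that SGD learns under every distribution, with $d^2$ parameters and $\log d$ steps, although every linear representation of them has dimension $d^{\omega(1)}$.

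The mechanism is that depth turns backpropagated gradients into nearly independent Gaussian vectors. SGD then builds random features adapted to the examples it has seen.

## 1 Introduction

Arora, Du, Hu, Li and Wang (2019) showed that a wide two-layer ReLU network trained by gradient descent on $N$ samples has test error at most about
$$\sqrt{2\,y^\top (H^\infty)^{-1}y/N},\tag{1}$$
where $H^\infty$ is the Gram matrix of a fixed kernel. They deduced that a family of smooth functions is learnable under every non-degenerate input distribution. However, the network in their analysis behaves as a linear model, so the guarantee gives no reason to prefer it to one.

**Question 1.** *Can ordinary training be described equally explicitly in a regime where the network outperforms its tangent kernel?*

Many later papers prove that networks beat linear models under particular input distributions. Feldman, Kamath and Srebro (2026) asked whether such assumptions are necessary. The *dimension complexity* $\mathrm{dc}(\mathcal H)$ of a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is the least $D$ for which some map $\phi:\mathcal X\to\mathbb R^D$ makes every $h\in\mathcal H$ strictly separable by a hyperplane through the origin (Ben-David et al., 2002). Suppose that $T$ steps of SGD on a fully connected ReLU network with $S$ parameters learn $\mathcal H$ under every distribution. Must $\mathrm{dc}(\mathcal H)$ be $O(TS)$?

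Barzilai (2026) obtained a separation for training with injected noise and left the case of ordinary SGD open.

**Question 2.** *Can ordinary SGD on a standard network learn, under every distribution, a class that no linear model of polynomial dimension represents?*

**Our results.** We answer both questions affirmatively.

- In Section 4, we show that on incoherent inputs the predictions follow a recursion involving only the labels and the off-diagonal entries of the input Gram matrix.
- In Section 5, we show that this recursion competes with every bounded two-layer network on latent vectors that approximately reproduce those entries. The latent signal may carry a vanishing fraction of the input norm.
- In Section 6, we construct, for every $k$, a class of dimension complexity $\Omega(d^{k/10})$ that SGD learns under every distribution with $S\le d^2$ and $T=O(1)$. Hence no polynomial in $S$ and $T$ bounds dimension complexity. The class also defeats every linear predictor of moderate norm, in any dimension.

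Our instance space is a subset of $\{\pm1\}^d$, fixed before the target and the distribution are chosen. Feldman et al. state their question for classes defined on the entire cube, and we do not settle that version. The constants in our theorems come from limiting arguments and are not explicit.

## 2 Related Work

**Optimization.** Linearization of wide networks goes back to Jacot et al. (2018). Littwin et al. (2021) observed that a finite bottleneck lets an otherwise infinitely wide network learn features. The loss of correlation between gradients in deep networks was described by Balduzzi et al. (2017), who called it shattering. We use the ReLU correlation map of Cho and Saul (2009), whose large-depth rate appears in Hayou et al. (2019). We also use sequential Gaussian conditioning, as in Bolthausen (2014) and, for gradients of random functions, Benning and Döring (2024).

**Generalization.** Distribution-specific advantages over kernels were proved by Allen-Zhu and Li (2019), Daniely and Malach (2020), Ghorbani et al. (2020) and Damian et al. (2022), among others.

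In the distribution-free setting, Abbe and Sandon (2020) and Abbe et al. (2021) showed that SGD can simulate general learning algorithms when the network and its initialization are built for that purpose. Karchmer and Malach (2025) showed that distribution-free learning with large batches and limited gradient precision yields small random-feature representations of most targets. Patel (2026) separated distribution-free statistical query learning from dimension complexity. The closest result is that of Barzilai (2026), discussed above. In our setting the only randomness is the initialization and the sample.

The features that arise in our analysis resemble the landmark features of Balcan et al. (2008). Our lower bound combines the inequality of Forster et al. (2001) with a witness matrix in the style of Razborov and Sherstov (2010).

## 3 Preliminaries and Overview of Results

**Notation.** We write $\sigma(z)=\max\{z,0\}$ and $\ell(z)=\log(1+e^{-z})$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. Inputs satisfy $\|x\|^2=d$, and labels lie in $\{\pm1\}$.

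### 3.1 Setting: Deep ReLU Network Trained by Randomly Initialized SGD

The network is fully connected, with ReLU activations, no biases and a scalar output. Its hidden widths are
$$\underbrace{m_0,\dots,m_0}_{J},\ n,\ \underbrace{m,\dots,m}_{L}.$$
The layer of width $n$ is the *bottleneck*. The initial weights are independent $\mathcal N(0,\gamma/\text{fan-in})$ variables, for a fixed $\gamma\in(0,2]$. The cases $\gamma=1$ and $\gamma=2$ are the LeCun and He initializations.

Let $f_t$ be the network before step $t$. All weights are updated by SGD on the logistic loss:
$$W(t+1)=W(t)+\eta\,u_t\nabla_W f_t(x_t),\qquad u_t=\frac{y_t}{1+e^{y_tf_t(x_t)}},\qquad t=1,\dots,T.$$
Gradients are computed by backpropagation with $\sigma'(0)=0$.

### 3.2 The Gram Matrix of Incoherent Data

A sequence $(x_t,y_t)_{t\le T}$ is *$\Delta$-incoherent* if any two of its examples are either identical or satisfy $|\langle x_r,x_t\rangle|\le\Delta$. Repetitions must be allowed, because an arbitrary distribution can have atoms. A step is *fresh* if its input has not occurred before. Let $I$ be the set of fresh steps, and put
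$$K_{rt}=\langle x_r,x_t\rangle/\Delta\in[-1,1]\qquad(r\ne t\in I).$$

A *design* is a tuple $(J,n,L,m,\eta_0,\Lambda_0)$. We use it with step size $\eta=\eta_0/\Delta$, for any $d,\Delta,m_0$ such that
$$\min\{\,d/\Delta,\ \ m_0\Delta^2/d^2,\ \ \Delta/m_0\,\}\ge\Lambda_0.\tag{2}$$
A suitable $m_0$ exists whenever $d^{2/3}\ll\Delta\ll d$. Our designs never depend on $d$ or $\Delta$.

### 3.3 Overview of Our Results

Theorem 4.1 shows that, for a suitable design, SGD learns with a kernel that it constructs from past examples. This kernel resolves inner products of order $\Delta$, whereas the tangent kernel varies on the scale $d$.

Theorem 5.2 turns this description into a learning guarantee whenever $K_{rt}\approx\langle c_r,c_t\rangle$ for vectors $c_t$ in a unit ball. Theorem 6.1 gives an instance space on which every sample of length $T$ has such vectors, although no single low-dimensional feature map represents the class.

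## 4 Analysis of the Trajectory

For $t\in I$, define $w_t\in\mathbb R^I$ and $\tilde f_t\in\mathbb R$ by
$$w_t(r)=\frac{u_rK_{rt}}{\sqrt T}\,\mathbb I\{r<t\},\qquad
\tilde f_t=\frac1T\sum_{r\in I,\ r<t}\frac{u_rK_{rt}}{\left(2+\|w_r-w_t\|^2\right)^{3/2}}.\tag{3}$$
The vector $w_t$ lists the similarities of $x_t$ to earlier examples, weighted by their residuals. It satisfies $\|w_t\|\le1$.

**Theorem 4.1.** *Fix $T\ge1$, $\delta\in(0,1)$ and $\Gamma_0\ge1$. There are a design and a number $\Gamma\ge\Gamma_0$, with $\Gamma\le2\Gamma_0$ if $\gamma<2$, such that the following holds under (2). For every $\Delta$-incoherent sequence, with probability at least $1-\delta$ over the initialization,*

- *$|f_t(x_t)-\Gamma\tilde f_t|\le\delta\Gamma$ at every fresh step;*
- *$y_tf_t(x_t)\ge1/\delta$ at every other step.*

The proof is in Appendix A.

**Answer to Question 1.** Since $u_t$ is a function of $y_t$ and $f_t(x_t)$, the theorem gives a closed recursion for the predictions, up to a small error in each step. Without its denominator, (3) would be linear logistic regression. The denominator supplies nonlinear features of all degrees in the similarities to past examples.

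### 4.1 Proof Sketch of Theorem 4.1

The $J$ lower layers are wide enough to be linearized. Their depth places the bottleneck preactivations of all inputs near a common point. An SGD step moves the preactivation of every other input $x$ along the backpropagated vector, by an amount proportional to $u_t\langle x_t,x\rangle$.

The $L$ upper layers hardly move, and they act as a Gaussian random function on $\mathbb R^n$. For large $L$, its gradients at distinct points are almost independent. The preactivation of $x_t$ is therefore displaced by a Gaussian linear image of $w_t$.

The output is determined by the small correlation that remains. For two points at angle $\theta$, this correlation is proportional to $\theta^{-3}$, which gives the exponent in (3).

Finally, an example moves its own preactivation much farther than it moves the others. We show that this motion memorizes its label.

## 5 Analysis of Generalization

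**Definition 5.1.** Vectors $(c_t)_{t\in I}$ in the unit ball of a Hilbert space are *$\tau$-latent* for a $\Delta$-incoherent sequence if
$$\frac1{T^2}\sum_{r,t\in I,\ r<t}|K_{rt}-\langle c_r,c_t\rangle|\le\tau.$$
A repeated example is assigned the vector of its first occurrence.

The diagonal of the Gram matrix, which equals $d/\Delta$ in these units, plays no role in this definition.

Let $\mathcal P_B$ be the class of two-layer networks
$$P(c)=\sum_j\alpha_j\psi_j(\langle v_j,c\rangle),\qquad \|v_j\|\le1,\qquad\sum_j|\alpha_j|\le B,$$
where each $\psi_j$ is $1$-Lipschitz and $\psi_j(0)=0$. The width is unrestricted.

**Theorem 5.2.** *For every $B\ge1$ and $\epsilon\in(0,1)$ there is $\tau>0$ with the following property. For every $T\ge1/\tau$ and $\delta\in(0,1)$ there is a design such that, under (2), for every $\Delta$-incoherent sequence with $\tau$-latent vectors $c_t$, with probability at least $1-\delta$ all $P\in\mathcal P_B$ satisfy*
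$$\frac1T\sum_{t=1}^T\mathbb I\{y_tf_t(x_t)\le0\}\le\frac2T\sum_{t=1}^T\sigma\big(1-y_tP(c_t)\big)+\epsilon.\tag{4}$$
*If $\gamma<2$, then on the same event*
$$\frac1T\sum_{t=1}^T\ell(y_tf_t(x_t))\le\frac1T\sum_{t=1}^T\ell(y_tP(c_t))+\epsilon.\tag{5}$$

The proof is in Appendix B. For i.i.d. data, $(x_t,y_t)$ is independent of $f_t$, so the left sides measure test performance. The algorithm never sees the latent vectors, which may be chosen with hindsight.

**Example 5.1 (A weak signal in high-dimensional noise).** Let $(c,y)$ have any distribution with $c\in\mathbb R^r$, $\|c\|\le1/2$ and $r\le d/2$. Let
$$x=\sqrt\Delta\,Uc+\sqrt{d-\Delta\|c\|^2}\,\omega,$$
where $U$ is an unknown isometry and $\omega$ is an independent uniform unit vector orthogonal to its range. Then $K_{rt}=\langle c_r,c_t\rangle+O_P(\sqrt d/\Delta)$. If $d^{2/3}\ll\Delta\ll d$, SGD therefore competes with $\mathcal P_B$ on the clean signal, using a number of samples that depends only on $B$ and $\epsilon$.

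### 5.1 Proof Sketch of Theorem 5.2

The kernel $(2+\|w-w'\|^2)^{-3/2}$ is a mixture of Gaussian kernels, so it equals $\langle\Psi(w),\Psi(w')\rangle$ for some feature map $\Psi$. Put
$$A=\frac1T\sum_{t\in I}u_t\,c_t\otimes\Psi(w_t).$$
Theorem 4.1 and the usual perceptron calculation show that $\|A\|$ is small. The next lemma concludes that the residuals are almost orthogonal to every comparator.

**Lemma 5.3.** *For every $\epsilon'>0$ there is $\tau_1\in(0,1)$ such that the following holds for arbitrary $u_t\in[-1,1]$. If the $c_t$ are $\tau_1$-latent, $T\ge1/\tau_1$ and $\|A\|^2\le\tau_1$, then*
$$\Big|\frac1T\sum_{t\in I}u_tP(c_t)\Big|\le\epsilon'\qquad\text{for all }P\in\mathcal P_1.$$

The reason is that every linear function of $c_t$ is close to a bounded linear function of $w_t$ on the steps where $u_t$ is not small.

## 6 Provable Distribution-Free Learning using Deep ReLU Networks

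Fix $k\ge1$. Let $p$ be a power of two, and set $Q=p^4$ and $d=(p+1)Q$.

Encode a word in $[Q]^p$ by appending one fixed symbol and replacing each symbol by the corresponding row of a $Q\times Q$ Hadamard matrix. The encodings lie in $\{\pm1\}^d$ and satisfy
$$\langle x,x'\rangle=Q\,\big(1+\text{number of positions where the two words agree}\big).\tag{6}$$

An *attribute* is a pair $(i,j)\in[p]\times[Q]$. A word has this attribute if its $i$-th symbol is $j$. For a set $\mathcal X$ of encoded words, let $\mathcal H$ consist of all functions $\mathcal X\to\{\pm1\}$ that depend only on the presence or absence of some $k$ attributes. Put
$$D_*=\sqrt{\tfrac12\tbinom pk}=\Omega_k(d^{k/10}).$$

**Theorem 6.1.** *For every $k$ and all sufficiently large $p$, there is a set $\mathcal X$ of encoded words with the following properties.*

1. *$\mathrm{dc}(\mathcal H)\ge D_*$.*
2. *For every map $\phi$ from $\mathcal X$ into the unit ball of a Hilbert space, there are $h\in\mathcal H$ and a distribution $\mathcal D$ on $\mathcal X$ with $\|\mathbb E_{\mathcal D}[h(x)\phi(x)]\|\le1/D_*$.*
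3. *For every $\epsilon\in(0,1)$ there are $T$ and a design, depending only on $k,\epsilon,\gamma$, such that the following holds for all sufficiently large $p$, with $m_0=p^3$ and $\Delta=56kQ$. For every $h\in\mathcal H$ and every distribution $\mathcal D$ on $\mathcal X$, run SGD on $T$ independent examples $(x,h(x))$ with $x\sim\mathcal D$. Then the majority vote of $f_1,\dots,f_T$ has expected error at most $\epsilon$. If $\gamma<2$, so does $\mathrm{sign}\big(\sum_{t>T/2}f_t\big)$.*

The proof is in Appendix C.

**Corollary 6.2.** *There is a sequence of classes on subsets of $\{\pm1\}^d$, with $d\to\infty$ and $\mathrm{dc}=d^{\omega(1)}$, that ordinary SGD learns under every distribution to expected error $o(1)$, using $S\le d^2$ parameters and $T\le\log d$ steps.*

*Proof.* For fixed $k$ and $\epsilon$, the network has $(1+o(1))p^8$ parameters, while $d\ge p^5$. For each $k\ge2$, take $\epsilon=1/k$ and choose $p$ so large that Theorem 6.1 applies, $S\le d^2$, $T\le\log d$ and $D_*\ge d^{k/11}$. ∎

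This answers Question 2.

Part 2 of the theorem covers linear models of unlimited dimension. Since $\ell(z)\ge\log2-z/2$, every predictor $\langle v,\phi\rangle$ with $\|v\|=o(D_*)$ has logistic risk at least $\log2-o(1)$ on the pair $(h,\mathcal D)$.

Part 2 also shows that (1) is uninformative on this class. For normalized inputs, $H^\infty$ has diagonal $1/2$. Thus, for some $(h,\mathcal D)$ and every $N\le D_*^2$,
$$\mathbb E[y^\top H^\infty y]\le N/2+N^2/(2D_*^2)\le N.$$
By the Markov and Cauchy–Schwarz inequalities, (1) is then undefined or at least $1$ with probability at least $1/2$.

## 7 Conclusion

Ordinary SGD on a standard deep ReLU network can learn, under every distribution, classes that have no linear representation of polynomial dimension or polynomially bounded norm. The randomness needed to build new features comes from the depth of the network.

Three problems remain. The first is to obtain the separation for classes defined on the whole cube. The second is to find explicit rates. The third is to strengthen the lower bounds: ours do not cover probabilistic dimension complexity under the zero-one loss (Kamath et al., 2020), or kernel algorithms whose dimension and norm are both unrestricted.

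## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- Z. Allen-Zhu, Y. Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.
- S. Arora, S. S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- M.-F. Balcan, A. Blum, N. Srebro. Improved guarantees for learning via similarity functions. COLT, 2008.
- D. Balduzzi et al. The shattered gradients problem. ICML, 2017.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. Preprint, 2024.
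- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS, 2020.
- V. Feldman, P. Kamath, N. Srebro. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? COLT, PMLR 336:7117–7122, 2026.
- J. Forster, M. Krause, S. Lokam, R. Mubarakzjanov, N. Schmitt, H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. FSTTCS, 2001.
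- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. When do neural networks outperform kernel methods? NeurIPS, 2020.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.
- A. Karchmer, E. Malach. The power of random features and the limits of distribution-free gradient descent. ICML, 2025.
- E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. Preprint, 2021.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- A. Razborov, A. Sherstov. The sign-rank of AC⁰. SIAM J. Comput., 2010.

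# Appendix

## A Proofs for Section 4

Parameters are chosen in this order: $J$, then $L$ and $n$, then $m$, and finally $\Lambda_0$.

### A.1 Correlations at Large Depth

For standard Gaussians $Z,Z'$ with correlation $\rho$, let $\kappa(\rho)=2\mathbb E[\sigma(Z)\sigma(Z')]$. Then (Cho and Saul, 2009)
$$\kappa(0)=1/\pi,\qquad \kappa(1)=1,\qquad \kappa'(\rho)=2\Pr[Z,Z'>0]=1-\arccos(\rho)/\pi.$$
The function $\kappa$ has nonnegative Taylor coefficients, and so does its $j$-fold iterate $\kappa_j$. Also $\kappa_j'(1)=1$. Put
$$\lambda_j=\kappa_j'(0),\qquad\nu_j=1-\kappa_j(0).$$

**Lemma A.1.**

1. *$\nu_L\to0$ and $\lambda_L/\nu_L\to0$ as $L\to\infty$.*
2. *For each $\bar\rho<1$ there is $C$ such that, for all $L$ and $\rho\in[0,\bar\rho]$, the numbers $\kappa_L(\rho)-\kappa_L(0)$, $\kappa_L'(\rho)$ and $\kappa_L''(\rho)$ lie in $[0,C\lambda_L]$. Moreover $\kappa_L'(\rho)\ge\lambda_L$.*
3. *There is $c_*>0$ such that*
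$$\lim_{s\to0}\ \limsup_{L\to\infty}\ \sup_{\theta\in[s,3s]}\left|\theta^3\kappa_L'(\cos\theta)/\lambda_L-c_*\right|=0.$$

*Proof.* Write $\kappa_j(0)=\cos\theta_j$. Strict convexity gives $\kappa(\rho)>\rho$ on $[0,1)$, so $\theta_j\downarrow0$. From $\kappa(\cos\theta)=1-\theta^2/2+\theta^3/(3\pi)+O(\theta^4)$ we get
$$\theta_{j+1}=\theta_j-\theta_j^2/(3\pi)+O(\theta_j^3),$$
and hence $\theta_j\sim3\pi/j$.

Since $\lambda_{j+1}=(1-\theta_j/\pi)\lambda_j$, consecutive terms of the sequence $\theta_j^3/\lambda_j$ have ratio $1+O(j^{-2})$. This sequence therefore has a limit $c_*>0$. Part 1 follows because $\nu_j\sim\theta_j^2/2$.

The chain rule gives $\kappa_L'(\cos\theta_j)=\lambda_{L+j}/\lambda_j$. By monotonicity, for $\theta\in[\theta_{j+1},\theta_j]$,
$$\frac{\lambda_{L+j}}{\lambda_L\lambda_j}\le\frac{\kappa_L'(\cos\theta)}{\lambda_L}\le\frac1{\lambda_{j+1}}.$$
Part 3 follows, since $\lambda_{L+j}/\lambda_L\to1$ for fixed $j$ and $\theta_{j+1}/\theta_j\to1$. The upper bound also proves part 2 for $\kappa_L'$. The rest of part 2 follows from the monotonicity and convexity of $\kappa_L$ and $\kappa_L'$ on $[0,1)$, using the bound on $\kappa_L'$ at $(1+\bar\rho)/2$. ∎

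### A.2 An Auxiliary Process

Write every weight matrix as $\sqrt{\gamma/\text{fan-in}}$ times a matrix $G$, which is initially standard Gaussian. By homogeneity,
$$f(x)=b\,N\big(\sigma(F(G_1x/\sqrt d))\big),\qquad b=\gamma(\gamma/2)^{(J+L)/2}/\sqrt n.$$
The lower network is $F(v)=G_{J+1}\phi_J\in\mathbb R^n$, where
$$\phi_1=\sqrt{2/m_0}\,\sigma(v),\qquad\phi_l=\sqrt{2/m_0}\,\sigma(G_l\phi_{l-1}).$$
The upper network $N:\mathbb R^n\to\mathbb R$ applies $L$ maps of the form $a\mapsto\sqrt{2/m}\,\sigma(Ga)$, followed by an inner product with a standard Gaussian vector. Set
$$s=\sqrt{\nu_J},\qquad s'=\sqrt{1-s^2},\qquad\eta_0=\frac{\gamma s}{b\lambda_J\sqrt T},\qquad\Gamma=\frac{c_*\,b\,n\lambda_L\sqrt T}{2s^2}.\tag{7}$$

The auxiliary process keeps $N$ at its initial value and uses only the fresh steps, which we relabel $1,\dots,M$ with $M\le T$. Its data are labels $y_t$ and arbitrary numbers $K_{rt}\in[-1,1]$. With independent $\xi_0,\dots,\xi_M\sim\mathcal N(0,I_n)$, let
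$$z_t=s'\xi_0+s(\xi_t+\mu_t),\qquad\mu_t=\sum_{r<t}w_t(r)q_r,\qquad a_t=\sigma(z_t),$$
$$g_t=\nabla N(a_t),\qquad q_t=\mathbb I\{z_t>0\}\circ g_t,\qquad u_t=\frac{y_t}{1+e^{y_tbN(a_t)}}.$$
Here $w_t$ and $\tilde f_t$ are given by (3), and $g_t=0$ if $a_t=0$. Let $\mathcal E$ be the event that, for every $t\le M$,
$$|bN(a_t)-\Gamma\tilde f_t|<\delta\Gamma\qquad\text{and}\qquad y_tN(\sigma(y_tq_t))>0.\tag{8}$$

The same law can be obtained by reweighting. Draw $z_t=s'\xi_0+s\xi_t'$, with independent standard Gaussian $\xi'_t$, independently of $N$. Compute the other variables as above, and weight the outcome by
$$\prod_{t\le M}\exp\big(\langle\xi_t',\mu_t\rangle-\|\mu_t\|^2/2\big).\tag{9}$$
We use this description to define the process for $m=\infty$. In that case $N$ is the centered Gaussian process with covariance
$$\|a\|\,\|a'\|\,\kappa_L\!\left(\frac{\langle a,a'\rangle}{\|a\|\|a'\|}\right),\tag{10}$$
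and $\nabla N$ is its mean-square gradient. Write $\Pr_m$ for the resulting law.

**Lemma A.2.** *For fixed $J,L,n$,*
$$\liminf_{m\to\infty}\ \inf_{M,K,y}\Pr\nolimits_m[\mathcal E]\ge\inf_{M,K,y}\Pr\nolimits_\infty[\mathcal E].$$

*Proof.* We first show that, at fixed nonzero points $a_t$, the tuple $(N,\nabla N(a_1),\dots,\nabla N(a_M))$ converges in law to its Gaussian counterpart. The topology on $N$ is uniform convergence on compact sets.

At each layer, consider the Gram matrix of the feature vectors at finitely many nonzero points, together with their partial derivatives in the input. Given the previous layer, this matrix is an average of $m$ independent outer products. Their factors have entries $\sqrt2\sigma(Z)$ and $\sqrt2\,\mathbb I\{Z>0\}\partial_iZ$, where the variables $Z,\partial_iZ$ are jointly Gaussian with the previous Gram matrix as covariance. The expectation is continuous in this covariance as long as each $Z$ has positive variance. By induction, the Gram matrices converge in probability.

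To identify the limit, let $Z(a)$ be a mean-square differentiable Gaussian process with positive variance. Then $\sqrt2\sigma(Z(a))$ is mean-square differentiable, with derivative $\sqrt2\,\mathbb I\{Z>0\}\nabla Z$. So the limiting Gram matrices consist of the kernels (10), with $\kappa_l$ at layer $l$, and their derivatives. The output vector is an independent Gaussian, so the finite-dimensional distributions converge.

Each layer multiplies a squared distance by at most twice a $\chi^2_m/m$ variable. Hence $\mathbb E|N(a)-N(a')|^{2j}\le C_j\|a-a'\|^{2j}$ for every $j$, uniformly in $m$. Kolmogorov's criterion gives tightness.

Now fix $M,y$ and let $K^{(m)}\to K$. For fixed $\xi_0$ and $\xi'$, the product of (9) and the indicator of $\mathcal E$ is a nonnegative lower semicontinuous function of $(K,N,g_1,\dots,g_M)$. The portmanteau theorem and Fatou's lemma give $\liminf\Pr_m[\mathcal E]\ge\Pr_\infty[\mathcal E]$ along this sequence. The set of all $(M,K,y)$ is compact, which proves the lemma. ∎

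### A.3 Analysis of the Auxiliary Process

**Lemma A.3.** *Let $J$ be sufficiently large in terms of $T$ and $\delta$, and let $n=n(L)$ satisfy $\lambda_L\sqrt n\to\infty$. Then $\inf_{M,K,y}\Pr_\infty[\mathcal E]\to1$ as $L\to\infty$.*

*Proof.* Write $\lambda=\lambda_L$, $\nu=\nu_L$ and $\vartheta=\lambda/\sqrt\nu$. Then
$$\lambda\le\vartheta\le\lambda/\nu\to0,\qquad\vartheta^2=o(\lambda),\qquad\vartheta\sqrt n\to\infty.$$
Probabilistic limits are taken as $L\to\infty$, uniformly in $M,K,y$. The constants in $C$ and $O_P$ may depend on $s$ and $T$. Those in $O(\cdot)$ depend only on $T$.

*Covariances.* For unit vectors $e$, we may write
$$N(e)=\sqrt{1-\nu}\,Y_0+\sqrt\nu\,Y(e).$$
Here $Y_0\sim\mathcal N(0,1)$, and $Y$ is an independent Gaussian process with covariance $(\kappa_L(\rho)-\kappa_L(0))/\nu$ at points with inner product $\rho$. Let $\Pi_e=I-ee^\top$, and define
$$X(e)=Y(e)e+\Pi_e\nabla N(e).$$
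Since $\kappa_L'(1)=1$, this vector is standard Gaussian. For $\rho=\langle e,e'\rangle\in[0,1)$, differentiation gives
$$\mathrm{Cov}\big(\Pi_e\nabla N(e),Y(e')\big)=\kappa_L'(\rho)\Pi_ee'/\sqrt\nu,$$
$$\mathrm{Cov}\big(\Pi_e\nabla N(e),\Pi_{e'}\nabla N(e')\big)=\kappa_L'(\rho)\Pi_e\Pi_{e'}+\kappa_L''(\rho)\Pi_ee'e^\top\Pi_{e'}.$$
Call $e,e'$ *separated* if $0\le\rho\le1-s^2/2$. For such a pair, Lemma A.1 shows that $\Sigma=\mathrm{Cov}(X(e),X(e'))$ satisfies
$$\|\Sigma v\|\le C\vartheta\|v\|+C\frac\lambda\nu|\langle v,e'\rangle|\quad\text{for all }v,\qquad\|\Sigma\|_F\le C\vartheta\sqrt n.\tag{11}$$

Put $e_t=a_t/\|a_t\|$ and $X_t=X(e_t)$. Reveal the variables in the order $Y_0,\xi_0,z_1,X_1,z_2,X_2,\dots$. The vector $\mu_t$ is determined before $z_t$ is revealed, so the weight (9) changes only the conditional laws of the $z_t$. In particular, $\xi_t=\xi_t'-\mu_t$ is standard Gaussian given the past. Conditional laws of the Gaussian process are computed as if the points were fixed.

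We prove by induction on $t$ that $e_1,\dots,e_t$ are pairwise separated with probability tending to one, and that
$$X_t=\zeta_t+O_P(\vartheta\sqrt n),\qquad\langle\zeta_t,e_t\rangle=O_P(1).\tag{12}$$
Here the $\zeta_t$ and all the $\xi_t$ are independent standard Gaussian vectors. Equation (12) implies $Y(e_t)=\langle X_t,e_t\rangle=O_P(\vartheta\sqrt n)$, and hence
$$g_t=X_t+(N(e_t)-Y(e_t))e_t=\zeta_t+o_P(\sqrt n).\tag{13}$$

*Step 1: the positions.* Assume the claim for all steps before $t$. Use the normalized inner product $\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle/n$ and its norm. Let $\chi=\mathbb I\{\xi_0>0\}$, and define entrywise
$$E=\sum_{1\le r\le t}|\xi_r|+\sum_{r<t}|g_r|.$$
Define $E'$ in the same way, with $\zeta_r$ in place of $g_r$. By (13), $\|E-E'\|_n=o_P(1)$.

We have $|z_r-s'\xi_0|\le sE$ for $r\le t$. Thus, outside the set of coordinates $\mathcal B=\{s'|\xi_0|\le sE\}$, all these $z_r$ have the sign of $\xi_0$. At a coordinate in $\mathcal B$, either $s'|\xi_0|\le2sE'$ or $E\le2|E-E'|$. The law of large numbers gives
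$$\|E\circ\mathbb I_{\mathcal B}\|_n\le\|E'\circ\mathbb I\{s'|\xi_0|\le2sE'\}\|_n+3\|E-E'\|_n\le O(\sqrt s)+o_P(1).$$
Consequently, with probability tending to one, for all $r\le t$,
$$a_r=s'\sigma(\xi_0)+s\,\chi\circ\Big(\xi_r+\sum_{i<r}w_r(i)\zeta_i\Big)+O(s^{3/2})\quad\text{in }\|\cdot\|_n.\tag{14}$$
Once (13) is known for step $r$, the same argument with $g_r$ included in $E$ gives
$$\|q_r-\chi\circ\zeta_r\|_n=O(\sqrt s).\tag{15}$$

The vectors $\sigma(\xi_0)$, $\chi\circ\xi_r$ and $\chi\circ\zeta_r$, for $r\ge1$, are asymptotically orthogonal with squared normalized norm $1/2$. So (14) gives, for $r<t$,
$$\|a_r-a_t\|_n^2=\tfrac12s^2\big(2+\|w_r-w_t\|^2+O(\sqrt s)\big).$$
The norms $\|a_r\|_n$ and $\|a_t\|_n$ equal $2^{-1/2}+O(s)$ and differ by $O(s^{3/2})$. Writing $\theta_{rt}$ for the angle between $e_r$ and $e_t$, we obtain
$$\theta_{rt}=s\Big(\sqrt{2+\|w_r-w_t\|^2}+O(\sqrt s)\Big),\qquad\langle a_t,\zeta_r\rangle_n=\frac s2\big(w_t(r)+O(\sqrt s)\big).\tag{16}$$
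For small $s$, the points are therefore separated and $\theta_{rt}\in[s,3s]$.

*Step 2: the next gradient.* Stack $X_1,\dots,X_{t-1}$ into a vector $X$, and the $\zeta_r$ into $\zeta$. For fixed points, the covariance of $X$ is $I+\Sigma_0$, where $\Sigma_0$ has zero diagonal blocks. By (11), $\|\Sigma_0\|\to0$. By (11) and (12), $\Sigma_0X=O_P(\vartheta\sqrt n)$. Hence
$$(I+\Sigma_0)^{-1}X=X-(I+\Sigma_0)^{-1}\Sigma_0X=\zeta+O_P(\vartheta\sqrt n).\tag{17}$$

Let $\Sigma_1$ be the fixed-point covariance between $X_t$ and $X$. The conditional mean of $X_t$ is $\Sigma_1(I+\Sigma_0)^{-1}X$. By (11), (12) and (17), it is $O_P(\vartheta\sqrt n)$. The conditional covariance is $I-\Sigma_2$, where
$$\Sigma_2=\Sigma_1(I+\Sigma_0)^{-1}\Sigma_1^\top,\qquad\|\Sigma_2\|\to0,\qquad\|\Sigma_2\|_F\le C\vartheta\sqrt n.$$

Define $\zeta_t$ by writing $X_t$ as its conditional mean plus $(I-\Sigma_2)^{1/2}\zeta_t$. If separation fails, draw $\zeta_t$ independently instead. In either case $\zeta_t$ is standard Gaussian given the past, including $e_t$. Since $\|(I-\Sigma_2)^{1/2}-I\|_F\le\|\Sigma_2\|_F$, equation (12) follows. This completes the induction.

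*Step 3: the values.* Suppose that $X_1,\dots,X_j$ have been revealed. Let $a$ be determined by the revealed variables, with $\|a\|_n=O_P(1)$ and with $e=a/\|a\|$ separated from $e_1,\dots,e_j$. Put $\rho_r=\langle e,e_r\rangle$. Then
$$\mathrm{Cov}(X_r,\sqrt\nu\,Y(e))=\kappa_L'(\rho_r)\Pi_{e_r}e+\frac{\kappa_L(\rho_r)-\kappa_L(0)}{\sqrt\nu}\,e_r,$$
which has norm at most $C\vartheta$. By (12) and (17), the conditional mean of $\sqrt\nu\,Y(e)$ is
$$\sum_{r\le j}\kappa_L'(\rho_r)\langle e,\zeta_r\rangle+O_P(\vartheta+\vartheta^2\sqrt n).$$
Its conditional variance is at most $1$, and $Y_0=O_P(1)$. All these errors are $o_P(\lambda\sqrt n)$, so
$$\frac{N(a)}{n\lambda}=\sum_{r\le j}\frac{\kappa_L'(\rho_r)}\lambda\langle a,\zeta_r\rangle_n+o_P(1).\tag{18}$$

Apply (18) with $a=a_t$ and $j=t-1$. By (16) and Lemma A.1(3),
$$\frac{2s^2N(a_t)}{c_*n\lambda}=\sum_{r<t}\frac{w_t(r)}{(2+\|w_r-w_t\|^2)^{3/2}}+\text{error}=\sqrt T\,\tilde f_t+\text{error}.$$
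With probability tending to one, the error is bounded by a quantity that tends to zero with $s$. For large $J$, this and (7) give the first inequality in (8).

Next apply (18) with $a=\sigma(y_tq_t)$ and $j=M$. By (15), $a$ is within $O(\sqrt s)$ of $\chi\circ\sigma(y_t\zeta_t)$ in $\|\cdot\|_n$. The law of large numbers gives, for every $r$,
$$\rho_r=\frac{\sqrt2}\pi+O(\sqrt s)\le\frac12,\qquad\langle a,\zeta_r\rangle_n=\frac{y_t}4\mathbb I\{r=t\}+O(\sqrt s).$$
On $[0,1/2]$, the ratio $\kappa_L'/\lambda$ lies between $1$ and an absolute constant. Thus
$$y_tN(a)/(n\lambda)\ge1/4-O(\sqrt s)-o_P(1),$$
which gives the second inequality in (8). ∎

### A.4 Linearization of the Lower Layers

**Lemma A.4.** *Fix $J,n,M$ and let $m_0\to\infty$. Suppose that $x_1,\dots,x_M$ satisfy $\langle x_r,x_t\rangle/d\to0$ for $r\ne t$. At initialization, put $v_t=G_1x_t/\sqrt d$, and let $D_t=DF(v_t)$ be the Jacobian.*

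1. *$(F(v_t))_t$ converges in law to $(s'\xi_0+s\xi_t)_t$.*
2. *$D_rD_t^\top$ converges in probability to $I_n$ if $r=t$, and to $\lambda_JI_n$ otherwise.*
3. *Let $\varepsilon\to0$. Uniformly over $\|v-v_t\|\le\varepsilon\sqrt{m_0}$, and over maps $F'$ obtained by changing each of $G_2,\dots,G_{J+1}$ by at most $\varepsilon$ in Frobenius norm,*
$$\|DF'(v)-D_t\|=o_P(1),$$
$$\|F'(v)-F(v_t)-D_t(v-v_t)\|=o_P(1)\,(1+\|v-v_t\|).$$

*Proof.* With probability tending to one, $\|G_l\|\le3\sqrt{m_0}$ for all $l\ge2$. By the law of large numbers, applied layer by layer, the vectors $\phi_l$ have norms tending to $1$. Their inner products for distinct inputs tend to $\kappa_l(0)$. This proves part 1.

For part 2, let $B_t^l=\partial\phi_l/\partial v$ at $v_t$, and let $Z_l=B_r^l(B_t^l)^\top$. Then $\|B_t^l\|=O(m_0^{-1/2})$, so $\|Z_l\|_F=O(m_0^{-1/2})$. With $G_{l,i}$ denoting the rows of $G_l$,
$$\operatorname{tr}Z_l=\frac2{m_0}\sum_i\mathbb I\{\text{unit }i\text{ is active on both inputs}\}\;G_{l,i}Z_{l-1}G_{l,i}^\top.$$
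Given the earlier layers, each quadratic form has mean $\operatorname{tr}Z_{l-1}$ and variance $O(1/m_0)$. For $r\ne t$, it follows that
$$\operatorname{tr}Z_J\to\prod_{l=0}^{J-1}\kappa'(\kappa_l(0))=\lambda_J.$$
For $r=t$, the limit is $1$. Finally, $D_rD_t^\top=G_{J+1}Z_JG_{J+1}^\top=(\operatorname{tr}Z_J)I_n+o_P(1)$.

For part 3, the operator norm bounds show that each of the $J$ hidden preactivation vectors changes by $O(\varepsilon\sqrt{m_0})$. Given the earlier layers, its initial entries are independent Gaussians with variance tending to one. Hence only $o_P(m_0)$ entries change sign or become zero, uniformly over the perturbations.

Let $R_l=\partial F/\partial\phi_l$ at initialization. Given $G_1,\dots,G_J$, its entries are Gaussian with bounded variance. The sum of their fourth powers is therefore $O_P(m_0)$. By Cauchy–Schwarz, any $o(m_0)$ columns of $R_l$ have Frobenius norm $o_P(\sqrt{m_0})$.

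We have $R_{l-1}=\sqrt{2/m_0}\,R_lS_lG_l$ and $D_t=\sqrt{2/m_0}\,R_1S_1$, where $S_l$ is the diagonal matrix of activation indicators. Denoting perturbed quantities by primes,
$$R_{l-1}'-R_{l-1}=\sqrt{2/m_0}\,\big[(R_l'-R_l)S_l'G_l'+R_l(S_l'-S_l)G_l'+R_lS_l(G_l'-G_l)\big].$$
Downward induction gives $\|R_l'-R_l\|=o_P(\sqrt{m_0})$, and hence the first estimate.

The operator norm bounds also give $\|F'(v_t)-F(v_t)\|=O(\varepsilon)$. Integrating the first estimate along the segment from $v_t$ to $v$ proves the second. ∎

### A.5 Proof of Theorem 4.1

Choose $J$ as in Lemma A.3.

- If $\gamma<2$, let $n(L)$ be the least integer for which (7) gives $\Gamma\ge\Gamma_0$. Then $\lambda_L\sqrt n$ is at least a constant times $(2/\gamma)^{L/2}$, and $\Gamma\le2\Gamma_0$ for large $L$.
- If $\gamma=2$, let $n(L)=\lceil L/\lambda_L^2\rceil$. Then both $\lambda_L\sqrt n$ and $\Gamma$ tend to infinity.

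By Lemmas A.3 and A.2, we can fix $L$, $n$ and then $m$ so that $\Gamma$ is in the required range and $\Pr_m[\mathcal E]\ge1-\delta/2$ for all $M,K,y$.

Suppose that no $\Lambda_0$ works. Then there is a sequence of instances, each with failure probability above $\delta$, along which all three ratios in (2) tend to infinity. Pass to a subsequence on which the labels and the pattern of repetitions are constant and $K$ converges. Put $\Lambda=d/\Delta$, and apply Lemma A.4 with
$$\varepsilon=(\Lambda/\sqrt{m_0}+m_0/\Delta)^{1/2}.$$
By Skorokhod's representation theorem, we may assume that its limits and operator norm bounds hold almost surely. We use the same initial upper network in all instances, and compare SGD with the auxiliary process for the limiting $K$.

In the auxiliary process, the pair consisting of $z_t$ and the upper weights has a density. So, almost surely, the backpropagated gradient of $N\circ\sigma$ is continuous at this pair. Fix an outcome in $\mathcal E$ with all these almost sure properties.

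An SGD step adds $(\eta\cdot\text{fan-in}/\gamma)\,u_t\nabla_Gf_t(x_t)$ to each matrix $G$. By (7), step $t$ changes $G_1x/\sqrt d$ by
$$\frac{s}{\lambda_J\sqrt T}\cdot\frac{\langle x_t,x\rangle}\Delta\;u_t\hat D_t^\top\hat q_t.\tag{19}$$
Here $\hat D_t$ is the Jacobian of the lower network at step $t$, and $\hat q_t$ is the gradient of $N\circ\sigma$ at that step.

We prove the following statements by induction over the $T$ steps.

- All matrices other than $G_1$ have moved by $O(m_0/\Delta)$.
- At fresh steps, $\hat D_t-D_t\to0$. The bottleneck preactivation, $\hat q_t$ and $u_t$ converge to their auxiliary values.
- At repeated steps, $\hat D_t$ and $\hat q_t$ are bounded, and eventually $y_tf_t(x_t)\ge c\Lambda$ for some $c>0$. In particular, $|u_t|\le e^{-c\Lambda}$.

Suppose first that step $t$ is fresh. By (19), the first-layer preactivation of $x_t$ has moved by $O(1)$, and earlier repeated steps contribute $o(1)$. Lemma A.4 shows that $\hat D_t-D_t\to0$ and that the bottleneck preactivation converges to
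$$s'\xi_0+s\xi_t+\frac s{\sqrt T}\sum_{r\in I,\ r<t}u_rK_{rt}q_r=z_t.$$
Continuity gives the convergence of $f_t(x_t)$, $u_t$ and $\hat q_t$.

Suppose next that step $t$ repeats the fresh step $r$. The first-layer preactivation has moved by
$$\frac{\Lambda s}{\lambda_J\sqrt T}\,u_r\hat D_r^\top\hat q_r+O(1).$$
This has norm $O(\Lambda)$, which is eventually below $\varepsilon\sqrt{m_0}$. By Lemma A.4, $\hat D_t$ is bounded, and the bottleneck preactivation divided by $\Lambda$ converges to a positive multiple of $y_rq_r$. Here we use that the auxiliary residual $u_r$ is nonzero and has sign $y_r$. Homogeneity and the second inequality in (8) show that $y_tf_t(x_t)/\Lambda$ has a positive limit. The vector $\hat q_t$ is bounded because the upper weights are bounded.

Finally, gradients with respect to matrices other than $G_1$ have Frobenius norm $O(1)$ at fresh steps and $O(\Lambda)$ at repeated steps. They are multiplied by $O(|u_t|m_0/\Delta)$. Since $\Lambda e^{-c\Lambda}\to0$, this completes the induction.

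By (8), both conclusions of the theorem hold eventually, for almost every outcome in $\mathcal E$. Fatou's lemma shows that the success probabilities have limit inferior at least $1-\delta/2$. This is a contradiction. ∎

## B Proofs for Section 5

Throughout, $\operatorname{avg}$ denotes $\frac1T\sum_{t\in I}$.

### B.1 Proof of Lemma 5.3

Put $M_j=\|\operatorname{avg}\,u_tc_t\otimes w_t^{\otimes j}\|\le1$. For $x\ge0$,
$$(2+x)^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty\sqrt\omega\,e^{-2\omega}e^{-\omega x}\,d\omega.$$
Substituting $x=\|w_r-w_t\|^2$ and expanding $e^{2\omega\langle w_r,w_t\rangle}$ gives
$$\|A\|^2=\frac2{\sqrt\pi}\int_0^\infty\sqrt\omega\,e^{-2\omega}\sum_{j\ge0}\frac{(2\omega)^j}{j!}\Big\|\operatorname{avg}\,u_te^{-\omega\|w_t\|^2}c_t\otimes w_t^{\otimes j}\Big\|^2d\omega.$$
For $\omega\le M_j/2$, the $j$-th norm is at least $M_j/2$. Therefore
$$M_j^{\,j+7/2}\le C_j\|A\|^2,\tag{20}$$
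where $C_j$ depends only on $j$.

Fix $v$ with $\|v\|\le1$ and a number $R\in[2,T]$. We track $v$ by the least-mean-squares rule, using its standard analysis (Cesa-Bianchi et al., 1996). Start from $V=0$ and go through $t\in I$ in order. Let $V_t$ be the current vector, put $e_t=\langle v-V_t,c_t\rangle$, and add $(R/T)u_t^2e_tc_t$ to $V$.

Each update decreases $\|v-V\|^2$ by at least $(R/T)u_t^2e_t^2$. Hence
$$|e_t|\le1,\qquad|\langle V_t,c_t\rangle|\le2,\qquad\operatorname{avg}|u_te_t|\le R^{-1/2}.$$

Define $\beta\in\mathbb R^I$ by $\beta(r)=Ru_re_r/\sqrt T$. Then $\|\beta\|\le R$, and
$$\langle\beta,w_t\rangle-\langle V_t,c_t\rangle=\frac RT\sum_{r\in I,\ r<t}u_r^2e_r\big(K_{rt}-\langle c_r,c_t\rangle\big).$$
The average absolute value of this difference is at most $R\tau_1$.

Now replace $j$ factors $\langle v,c_t\rangle$ first by $\langle V_t,c_t\rangle$ and then by $\langle\beta,w_t\rangle$. For every $j\ge0$, this gives
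$$\big|\operatorname{avg}\,u_t\langle v,c_t\rangle^{j+1}\big|\le j2^jR^{-1/2}+jR^j\tau_1+R^jM_j.\tag{21}$$

By the Arzelà–Ascoli and Weierstrass theorems, there is a finite family of polynomials without constant term that approximates every admissible $\psi$ within $\epsilon'/2$ on $[-1,1]$. Choose $R$ large and then $\tau_1\le1/R$ small. By (20) and (21), each polynomial $\psi_0$ in the family satisfies
$$|\operatorname{avg}\,u_t\psi_0(\langle v,c_t\rangle)|\le\epsilon'/2$$
for all $\|v\|\le1$. Summing over the units of $P$ proves the lemma. ∎

### B.2 Proof of Theorem 5.2

Take $\tau_1$ from Lemma 5.3 with $\epsilon'=\epsilon/(2B)$, and set
$$\Gamma_0=4/\tau_1,\qquad\tau=\min\{\tau_1/10,\ \epsilon/(20\Gamma_0)\}.$$
Apply Theorem 4.1 with $\min\{\delta,\tau\}$ in place of $\delta$, and work on its event. We have
$$\|A\|^2=\frac1{T^2}\sum_{t\in I}\frac{u_t^2\|c_t\|^2}{2^{3/2}}+\frac2{T^2}\sum_{r,t\in I,\ r<t}\frac{u_ru_t\langle c_r,c_t\rangle}{(2+\|w_r-w_t\|^2)^{3/2}}.$$
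The first term is at most $1/T\le\tau$. The second is within $2\tau$ of $2\operatorname{avg}u_t\tilde f_t$. Hence
$$\Big|\|A\|^2-\frac2\Gamma\operatorname{avg}\,u_tf_t(x_t)\Big|\le5\tau.\tag{22}$$
Since $z/(1+e^z)\le1$, we have $u_tf_t(x_t)\le1$. So $\|A\|^2\le2/\Gamma+5\tau\le\tau_1$, and Lemma 5.3 gives
$$\operatorname{avg}\,u_tP(c_t)\le\epsilon/2\qquad\text{for all }P\in\mathcal P_B.\tag{23}$$

There are no mistakes at repeated steps. At a fresh step,
$$\mathbb I\{y_tf_t(x_t)\le0\}\le2|u_t|\le2u_tP(c_t)+2\sigma(1-y_tP(c_t)).$$
Together with (23), this proves (4).

If $\gamma<2$, then $\Gamma\le2\Gamma_0$, so (22) also gives
$$-\operatorname{avg}u_tf_t(x_t)\le5\Gamma_0\tau\le\epsilon/4.$$
By convexity,
$$\ell(y_tf_t(x_t))\le\ell(y_tP(c_t))+u_t\big(P(c_t)-f_t(x_t)\big).$$
The fresh steps therefore contribute at most $3\epsilon/4$ to the excess average loss. Each repeated step has loss at most $e^{-1/\tau}\le\epsilon/4$. This proves (5). ∎

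## C Proofs for Section 6

Let $\mathcal R$ be the collection of all sets of $k$ attributes in distinct positions, so that $|\mathcal R|=\binom pkQ^k$. For $\varrho\in\mathcal R$ and a word $x$, define
$$Z_{\varrho,x}=\prod_{\alpha\in\varrho}\big(1-Q\,\mathbb I\{x\text{ has }\alpha\}\big).$$
Every entry has absolute value at least $1$. The sign of row $\varrho$ is the parity of its $k$ attributes, which we denote by $h_\varrho\in\mathcal H$.

**Lemma C.1.** *For all sufficiently large $p$, there is a set $\mathcal X$ of words with the following properties.*

1. *For any $M$ distinct words of $\mathcal X$ with $1\le M\le p$, if $n_\alpha$ of them have attribute $\alpha$, then $\sum_\alpha\max\{n_\alpha-1,0\}<27kM$.*
2. *The $\mathcal R\times\mathcal X$ matrix $Z$ satisfies $\|Z\|^2\le|\mathcal R||\mathcal X|/D_*^2$.*

*Proof.* Draw $p^{26k}$ independent uniform words.

Fix $M$ of them, with $2\le M\le p$, and reveal their $pM$ symbols one at a time. The sum in part 1 counts the symbols that repeat an earlier symbol in the same position. Each symbol does so with conditional probability at most $M/Q$. The probability of at least $j$ repetitions is therefore at most $(pM^2/Q)^j\le p^{-j}$.

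A union bound shows that part 1 fails with probability at most
$$\sum_{M\ge2}p^{26kM}p^{-27kM}=o(1).$$
When it holds, any two of the words agree in fewer than $54k$ positions. In particular, the words are distinct for large $p$.

For part 2, let $x$ be a uniform word. Each factor of $Z_{\varrho,x}$ has mean zero, and distinct positions are independent. The matrix $\mathbb E[Z_{\cdot,x}Z_{\cdot,x}^\top]$ is thus block diagonal, with one block $(QI-\mathbf 1\mathbf 1^\top)^{\otimes k}$ for each set of $k$ positions. Its norm is $Q^k$.

The expected squared Frobenius distance between this matrix and $ZZ^\top/|\mathcal X|$ is at most $|\mathcal R|^2Q^{4k}/p^{26k}\le1$. So, with probability $1-o(1)$,
$$\|Z\|^2\le2Q^k|\mathcal X|=|\mathcal R||\mathcal X|/D_*^2.\qquad∎$$

*Proof of Theorem 6.1.* Take $\mathcal X$ from Lemma C.1.

**Part 1.** Forster et al. (2001) proved the following. If a real $a\times b$ matrix $Z$ has all entries of absolute value at least $1$, then every matrix with the same strict sign pattern has rank at least $\sqrt{ab}/\|Z\|$. Lemma C.1(2) now gives $\mathrm{dc}(\mathcal H)\ge D_*$.

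**Part 2.** Let $\mathcal D_\varrho(x)$ be proportional to $|Z_{\varrho,x}|$. Its normalizing constant is at least $|\mathcal X|$. Therefore
$$\frac1{|\mathcal R|}\sum_\varrho\big\|\mathbb E_{\mathcal D_\varrho}[h_\varrho\phi]\big\|^2\le\frac1{|\mathcal R||\mathcal X|^2}\sum_\varrho\Big\|\sum_xZ_{\varrho,x}\phi(x)\Big\|^2\le\frac{\|Z\|^2}{|\mathcal R||\mathcal X|}\le\frac1{D_*^2}.$$
Some $\varrho$ is at most the average.

**Part 3.** Fix $h\in\mathcal H$ and any sequence of $T\le p$ examples labeled by $h$. Distinct words agree in fewer than $54k$ positions. By (6), the sequence is $\Delta$-incoherent for $\Delta=56kQ$.

We construct latent vectors. Fix $\theta\in(0,1)$, and let $n_\alpha$ count the fresh examples that have attribute $\alpha$. Call $\alpha$ *frequent* if $n_\alpha>1+\theta T$. By Lemma C.1(1), at most $27k/\theta$ attributes are frequent.

Call a word *exceptional* if it has at least $54k$ frequent attributes. No two words share $54k$ attributes, so at most $(27k/\theta)^{54k}$ words are exceptional.

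Let $c_t$ be $(56k)^{-1/2}$ times the indicator vector of the set consisting of:

- one coordinate common to all examples;
- those of the $k$ attributes defining $h$ that $x_t$ has;
- the frequent attributes of $x_t$, if $x_t$ is not exceptional.

Then $\|c_t\|\le1$. For two non-exceptional words, $|K_{rt}-\langle c_r,c_t\rangle|$ is at most the number of infrequent attributes they share. For any pair, it is at most $1$. Since
$$\sum_{\alpha\text{ infrequent}}n_\alpha(n_\alpha-1)\le(1+\theta T)\,27kT,$$
the error in Definition 5.1 is at most
$$27k\theta+\frac{27k+(27k/\theta)^{54k}}T.\tag{24}$$

Next we represent $h$. Let $\chi_1,\dots,\chi_k\in\{0,1\}$ indicate its attributes. For $\pi\in\{0,1\}^k$,
$$\mathbb I\{\chi=\pi\}=\sigma\Big(1-\sum_{i:\pi_i=0}\chi_i-\sum_{i:\pi_i=1}(1-\chi_i)\Big).$$
Because of the common coordinate, the argument of $\sigma$ is a linear function of $c_t$, with norm bounded in terms of $k$. Summing over $\pi$ gives $P_0\in\mathcal P_{B_k}$ with $P_0(c_t)=y_t$ for all $t$, where $B_k\ge1$ depends only on $k$.

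Put $\epsilon_0=\epsilon/9$ and $P=\log(1/\epsilon_0)P_0$. On every example, $P$ has zero hinge loss and logistic loss at most $\epsilon_0$. Take $\tau$ from Theorem 5.2 with $B=B_k\log(1/\epsilon_0)$ and accuracy $\epsilon_0$. Choose $\theta$, and then $T\ge1/\tau$, so that (24) is at most $\tau$. Take the design for $\delta=\epsilon_0/T$.

These choices depend only on $k,\epsilon,\gamma$. With $m_0=p^3$, all three ratios in (2) have order $p$. So, for large $p$, Theorem 5.2 applies to every possible training sequence.

Now let the examples be i.i.d., and let $(x,y)$ be an independent test example. The variables $yf_t(x)$ and $y_tf_t(x_t)$ have the same law. By (4), the expected fraction of iterates with $yf_t(x)\le0$ is at most $\epsilon_0+\delta\le2\epsilon_0$. By Markov's inequality, the majority vote has expected error at most $4\epsilon_0\le\epsilon$.

If $\gamma<2$, then (5) gives
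$$\mathbb E\sum_{t=1}^T\min\{\ell(yf_t(x)),T\}\le2\epsilon_0T+\delta T^2=3\epsilon_0T.$$
If $y\sum_{t>T/2}f_t(x)\le0$, Jensen's inequality gives
$$\sum_{t>T/2}\ell(yf_t(x))\ge(T/2)\log2\ge T/3.$$
The sum of the truncated losses is then also at least $T/3$. By Markov's inequality, this event has probability at most $9\epsilon_0=\epsilon$. ∎
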